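# Interactive Proofs for Bounded-Depth Distribution Properties at Cost $N^{3/4+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor can afford few samples from a distribution over $N$ elements. An untrusted analyst reports the outcome of a computation on the whole distribution. How cheaply can the auditor check the report, if the analyst is computationally unbounded?

Herman and Rothblum [FOCS 2024] treated every property whose distance can be approximated by uniform polynomial-size circuits of small depth. Their verifier uses $\widetilde O(N^{18/19})$ samples and $\widetilde O(N^{37/38})$ communication and time. For constant accuracy and polylogarithmic depth, we reduce all three costs to $N^{3/4+\varepsilon}$, for every constant $\varepsilon>0$. More precisely, for $\sqrt N\le s\le N^{3/4-\varepsilon}$, our verifier uses $\widetilde O(s)$ samples and $\widetilde O(N^{3/2}/s)$ communication and time. The honest prover runs in polynomial time and draws $\widetilde O(s\sqrt N)$ samples.

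The protocol verifies the output of any such circuit, provided that the output is stable under small changes to the distribution. For this general task, the exponents in our trade-off between samples and time are optimal, assuming nearly exponentially secure pseudorandom generators in $\mathsf{NC}$. When the distribution is promised to be uniform over exactly $N$ short records, we reduce the cost further, to $\widetilde O(\sqrt N)$.

## 1 Introduction

Learning a distribution over $[N]$ takes $\Theta(N)$ samples. Chiesa and Gur [CG18] showed that an untrusted prover can lower this to $O(\sqrt N)$ for any property: it sends the distribution, and the verifier runs an identity test. That verifier still reads about $N$ bits. Herman and Rothblum [HR24] made samples, communication and time sublinear together, for all properties of bounded depth, but their saving in time is only $N^{1/38}$. This leaves the main quantitative question open:

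*What does it cost to verify a general computation on an unknown distribution, with statistical soundness?*

The cost is $\widetilde O(\sqrt N)$ for label-invariant properties [HR22, HR23], and also for general properties if soundness is only computational [HR25a]. The approach of [HR24] stops far from these bounds. Its authors calculate that even an optimal version of their sub-protocol for tagging samples would leave $N^{5/6}$ samples and $N^{11/12}$ communication.

### 1.1 This Work: Samples Times Communication Equal to $N^{3/2}$

All circuit families below are logspace-uniform and have polynomial size. They receive a distribution as a list of $O(\log N)$-bit probabilities. We write "w.h.p." for probability $1-o(1)$.

**Theorem 1.1 (Main result).** *Fix a constant $\varepsilon\in(0,1/4)$. Let $C$ be a circuit family of depth $\Delta$, and let $\rho\in(0,1)$ and $t$ satisfy $1/\rho\le t\le\rho^2N^{1/4-\varepsilon}$. There is an interactive proof, in which both parties have sample access to an arbitrary distribution $D$ over $[N]$, with the following guarantees.*

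- *Completeness: if $C$ accepts every distribution $Q$ such that $|Q(x)-D(x)|\le\frac\rho2\left(D(x)+\frac1N\right)$ for all $x$, then the verifier accepts w.h.p.*
- *Soundness: if $C$ rejects every $Q$ with $\delta_{TV}(Q,D)\le\rho$, then the verifier rejects w.h.p. against every prover.*
- *Efficient verification: the verifier draws $\widetilde O(t\sqrt N/\rho^4)$ samples. The communication is $\widetilde O(N/(\rho t)+\Delta)$, over $\widetilde O(\Delta)$ rounds. The verifier's time is bounded by the sum of the sample and communication bounds.*
- *Efficient prover: the honest prover runs in time $\mathsf{poly}(N)$ and draws $\widetilde O(tN/\rho^2)$ samples.*

Following [HR24], a circuit family *$\rho$-approximately decides* a property if, given $Q$ and thresholds with $\delta_f-\delta_c\ge\rho$, it accepts when $Q$ is $\delta_c$-close to the property and rejects when $Q$ is $\delta_f$-far from it. Apply Theorem 1.1 with $\delta_c=\varepsilon_c+\rho$ and $\delta_f=\varepsilon_f-\rho$. The triangle inequality gives the following.

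**Corollary 1.2 (Tolerant verification).** *Suppose a property is $\rho$-approximately decided in depth $\Delta$, and $\varepsilon_f-\varepsilon_c\ge3\rho$. Then there is a proof system with the costs of Theorem 1.1 that accepts $\varepsilon_c$-close distributions and rejects $\varepsilon_f$-far ones. In particular, for $\rho\ge N^{-1/12+\varepsilon}$, the samples, communication and verifier time are all $\widetilde O(N^{3/4+\varepsilon}/\rho^3+\Delta)$.*

**The exponent $3/4$.** An adaptation of an argument of Kalai and Rothblum [KR15] gives a conditional converse to Theorem 1.1.

**Theorem 1.3.** *Assume nearly exponentially secure pseudorandom generators in $\mathsf{NC}$ (Assumption 7.1). Let $1/2\le a\le b$ be constants with $a+b<3/2$. There is a family $C$ of polylogarithmic depth for which no verifier with $N^a$ samples and time $N^b$ achieves the completeness and soundness of Theorem 1.1, even with $\rho=1/100$ and error $1/3$.*

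The family in Theorem 1.3 does not approximate distance to a property. The theorem therefore concerns the task of Theorem 1.1, and we claim no lower bound for the special case in Corollary 1.2.

**Comparison to known results.** The table is for constant accuracy, polylogarithmic depth and statistical soundness. It omits logarithmic factors.

| | Samples | Communication |
|---|---|---|
| [CG18] | $N^{1/2}$ | $N$ |
| [HR24] | $N^{18/19}$ | $N^{37/38}$ |
| This work, for $N^{1/2}\le s\le N^{3/4-\varepsilon}$ | $s$ | $N^{3/2}/s$ |

To our knowledge, [HR24] was the best previous bound on the total cost for this class. Our statement is weaker than theirs in one resource: they state a quasi-linear sample complexity for the honest prover, while ours grows to nearly $N^{5/4}$.

**An application to datasets.** The machine learning application in [HR24] concerns a verifier that sees random records of a dataset. If the records are distinct, our tools give a square-root cost.

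**Theorem 1.4.** *Suppose $D$ is promised to be uniform over an unknown set $S$ of exactly $N$ records, each of $\mathsf{polylog}(N)$ bits. Let $C$ be a circuit family of depth $\Delta$ that takes such a set as input. There is an interactive proof with $\widetilde O(\sqrt N)$ samples and $\widetilde O(\sqrt N+\Delta)$ communication and verifier time. It accepts w.h.p. if $C(S)=1$. It rejects w.h.p. if $C$ rejects every set $S'$ of $N$ records with $|S'\setminus S|\le\sqrt N$. The honest prover uses $\mathsf{poly}(N)$ time and $O(N\log N)$ samples.*

For comparison, the warm-up protocol of [HR24, Section 2.1] for uniform distributions communicates $\widetilde O(N^{2/3})$ bits.

### 1.2 Further Related Work

Section 4 builds on interactive proofs of proximity (IPPs) [RVW13]. The idea of repeatedly folding a string onto a shuffled half of itself is due to Rothblum and Rothblum [RR20]. Our contribution there is soundness with respect to arbitrary additive costs, in a setting with no fixed input string. Goldberg and Rothblum [GR22] obtained square-root IPPs from random *indexed* symbols of a string. The records in Theorem 1.4 carry no indices.

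We measure error by the Itakura–Saito divergence [IS68], used as a scoring rule. Scoring rules also appear in rational proofs [AM12]. Checking claimed probabilities through collisions comes from [HR22, HR23], and splitting heavy elements comes from [DK16].

The advantage of rounding many coordinates jointly is known from foams [KORW08] and replicability [HIK+24]. Our rounding uses dithering [ZF92] and polar codes [Arı09], with the randomized encoder of [KU10] and the large random kernels of [GRY20, WD21].

Other work studies public coins [Her24], the prover's sample complexity [HR25b], conditional oracles [BBCS26] and privacy [DDTZ26].

## 2 Technical Overview of Theorem 1.1

This section treats $\rho$ as a constant and ignores logarithms. Scale the probabilities to numbers $p_i$ with average 1. If the prover claims values $q_i$, then

$$\sum_i\left(\frac{p_i}{q_i}+\ln q_i-1\right)=\sum_i\ln p_i+\sum_i d\!\left(\ln\frac{p_i}{q_i}\right),\qquad d(\xi)=e^\xi-1-\xi\ge0.\tag{1}$$

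The left side is affine in $p$, so samples estimate it on any set of coordinates that the prover reveals. The first sum on the right does not depend on $q$. With $s$ samples, the verifier can certify a lower bound on it to precision $\sigma\approx\sqrt N/s$ per coordinate. It can therefore bound the average error of the revealed values to precision $\sigma$, although it learns almost nothing about any single $p_i$.

### 2.1 Warm-up I: Two Probability Values

Suppose that the honest $p_i$ take two known values. The honest error is then zero, and a wrong value adds a constant. A cheating prover can afford to lie on only an $O(\sigma)$ fraction of the revealed coordinates. An IPP with communication about $\sigma N$ forces it to lie more often than that. This suggests communication $N^{3/2}/s$.

### 2.2 Warm-up II: Rounding

General probabilities must be rounded. Moving each $p_i$ by $\sqrt\sigma$ adds only $\sigma$ to the error, yet carries a $\sqrt\sigma$ fraction of the coordinates across grid boundaries. Coordinatewise rounding thus leaves the prover about $\sqrt\sigma N$ bits of freedom, which is too much.

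We instead round at random, with probability exponentially small in the error. The error of a rounded block is then, up to a shift, its negative log-probability. Next, the verifier dictates random parities of the block, almost as many as the rounding has bits of entropy. Few strings both have those parities and have small error. With polar codes, the honest prover can find one in polynomial time, and only about $\sqrt k$ bits of freedom remain in a block of length $k$.

### 2.3 Towards the Full Protocol

Two difficulties remain. There is no single correct string for an IPP to refer to. Also, a block receives too few samples for its error to be measured accurately.

We address both by giving every possible content of a block a *cost*, which is its excess error in bits. These costs obey Kraft's inequality. We prove that this inequality suffices for an IPP, even though the verifier does not know the costs. The IPP ends with a partition of the blocks into columns of $t$ blocks. After a false claim, many columns can be opened only at a total cost of about $k$.

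**Complexity.** Take $k\approx\sqrt N$ and $\sigma\approx1/t$. The IPP communicates $N/t$ bits, and opening a column takes $t\sqrt N$ bits. An honest column costs about $t\sqrt k$, which is below $k$ when $t\ll N^{1/4}$. Both statistical tests use $t\sqrt N$ samples.

**Organization.** Section 3 collects tools. Sections 4 and 5 give the IPP and the representation, and Section 6 proves Theorem 1.1. Sections 7 and 8 prove Theorems 1.3 and 1.4. Appendix A proves the polar coding lemma.

## 3 Preliminaries

We use $\log$ for base 2, $\operatorname{avg}$ for a uniform average, and $x_+=\max\{x,0\}$. Hidden constants may depend on $\varepsilon$. The verifier and the circuits approximate real numbers to within a sufficiently small inverse polynomial, and the prover uses polynomially many bits. All tests have inverse-polynomial slack, so we suppress these errors.

**Theorem 3.1** ([GKR15], in the form used in [RVW13, RR20]). *Let $C$ be a logspace-uniform circuit family of size $\mathsf{poly}(n)$ and depth $\Delta$. There is a public-coin protocol with communication, rounds and verifier time $\Delta\cdot\mathsf{polylog}(n)$, and prover time $\mathsf{poly}(n)$. The verifier does not read the input $x$. It either rejects or outputs a claim $\Lambda(x)=v$, where $\Lambda$ evaluates the low-degree extension of $x$, in characteristic 2, at $\mathsf{polylog}(n)$ points.*

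*If $C(x)=1$ and the prover is honest, the verifier outputs a true claim. If $C(x)=0$, it outputs a true claim with probability at most $1/n$.*

The map $\Lambda$ is $\mathbb F_2$-linear, and its matrix is computable in uniform $\mathsf{NC}$. A verifier that holds $x$ can check the claim in time $|x|\cdot\mathsf{polylog}(n)$.

**Fields and hashing.** For $L=2\cdot3^j$, the polynomial $X^L+X^{L/2}+1$ is irreducible over $\mathbb F_2$. In the resulting field, arithmetic takes time $\widetilde O(L)$ and multiplication is in uniform $\mathsf{NC}$. A *hash of length $L$* cuts $x$ into field elements $x_i$ and outputs $\sum_ix_i\xi^i$, for a random field element $\xi$. It is linear, and it maps a fixed nonzero string of length $\mathsf{poly}(n)$ to zero with probability at most $\mathsf{poly}(n)2^{-L}$.

**Permutations.** For $n$ a power of two, a random invertible affine map of $\mathbb F_n$ is a pairwise independent permutation. The sum of a function $g$ over the images of $k$ fixed points has mean $k\operatorname{avg}g$ and variance at most $k\max|g|^2$.

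**Lemma 3.2 (Threshold test).** *Let $p/n$ be a distribution on $[n]$, let $W:[n]\to[0,w]$, and put $V=\sum_ip_iW(i)$. Let $\widehat V=\frac ns\sum_jW(x_j)$ for $s$ independent samples. Suppose $\tau\le V_0$, $0<\eta\le V_0$ and $|V-\tau|\ge\eta$. Then $\widehat V$ and $V$ lie on the same side of $\tau$, except with probability $2nwV_0/(s\eta^2)$.*

*Proof.* The estimator has mean $V$ and variance at most $nwV/s$. If $V\le2V_0$, apply Chebyshev's inequality with deviation $\eta$. Otherwise $V-\tau\ge V/2$, and the error probability is at most $4nw/(sV)\le2nwV_0/(s\eta^2)$. ∎

## 4 Interactive Proofs of Proximity for Additive Costs

Let $\mathbb F$ be the field of size $2^L$, where $L=2\cdot3^j\ge\log^2n$. Let $t\le B$ be powers of two with $BL\le\mathsf{poly}(n)$. Put

$$\delta=1/\log^2n,\qquad K=\delta BL/(2t).$$

**Definition 4.1.** A *cost function* is a map $f:\mathbb F\to[0,\infty]$ with $\sum_a2^{-f(a)}\le1$. Given a cost function $f_b$ for each position $b$, the *capped cost* of a string $z$ is $\sum_b\min\{f_b(z_b),L/2\}$.

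**Theorem 4.2.** *Let $C$ be a circuit family of size $\mathsf{poly}(n)$ and depth $\Delta$, with an explicit input $e$ and an implicit input $z\in\mathbb F^B$. There is a public-coin protocol in which the verifier never reads $z$. It has communication and verifier time $\widetilde O(BL/t+|e|+\Delta)$, it has $\widetilde O(\Delta)$ rounds, and the prover runs in time $\mathsf{poly}(n)$.*

*The verifier either rejects or obtains a partition of $[B]$ into columns of size $t$, coefficients $c_b\in\mathbb F$, and a value $w_G$ for each column $G$. Call $(z_b)_{b\in G}$ an opening of $G$ if $\sum_{b\in G}c_bz_b=w_G$.*

- *Completeness: if $C(e,z)=1$ and the prover is honest, the verifier does not reject, and $z$ gives an opening of every column.*
- *Soundness: fix any cost functions before the interaction, such that $C(e,z)=0$ for all $z$ of capped cost at most $K$. Then w.h.p. either the verifier rejects, or at least a $\delta/4$ fraction of the columns are expensive, meaning that every opening has $\sum_{b\in G}f_b(z_b)\ge\delta L/8$.*

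*Each column is the set of leaves of a binary tree of depth $\log t$. The verifier can move along these trees in time $\mathsf{polylog}(n)$, and can compute any $c_b$ in time $\widetilde O(L)$.*

### 4.1 The Protocol

Write a string of length $2m$ as $z=(z',z'')$, with each half indexed by $\mathbb Z_m$. For $s\in\mathbb Z_m$ and $\alpha\in\mathbb F$, define

$$\mathrm{Fold}_{s,\alpha}(z)_j=z'_j+\alpha z''_{j+s}.$$

For $\alpha\ne\beta$, the map $z\mapsto(\mathrm{Fold}_{s,\alpha}z,\mathrm{Fold}_{s,\beta}z)$ is a linear bijection. Let $U_{s,\alpha,\beta}(w)$ be the preimage of $(w,0)$. Then

$$z=U_{s,\alpha,\beta}(\mathrm{Fold}_{s,\alpha}z)+U_{s,\beta,\alpha}(\mathrm{Fold}_{s,\beta}z).\tag{2}$$

All hashes below have length $K'$, where $12K+5L\le K'=O(K+L)$. The parties maintain an $\mathbb F_2$-linear claim $\Lambda(z)=v$ about a string that shrinks.

> **Protocol 4.3.**
>
> 1. V sends a hash, and P sends its value on $z$. They run Theorem 3.1 on $C(e,z)$. The first claim consists of the hash value and the resulting linear claim, with $e$ substituted.
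> 2. Repeat $\log t$ times:
>    - (a) V sends independent hashes $H,H'$, and P sends $h=H(z)$. Put $\Lambda'=(H,H'\circ\Lambda)$ and $v'=(h,H'(v))$.
>    - (b) V sends a uniform shift $s$ and a uniform set $\mathcal A\subset\mathbb F$ of size $\lceil\log^2n\rceil$. For all distinct $\alpha,\beta\in\mathcal A$, P sends $v_{\alpha,\beta}=\Lambda'(U_{s,\alpha,\beta}(\mathrm{Fold}_{s,\alpha}z))$. V checks that $v_{\alpha,\beta}+v_{\beta,\alpha}=v'$.
>    - (c) V sends a uniform $\alpha\in\mathcal A$. The string becomes $w=\mathrm{Fold}_{s,\alpha}z$. The new claim is that $\Lambda'(U_{s,\alpha,\beta}(w))=v_{\alpha,\beta}$ for all $\beta\in\mathcal A\setminus\{\alpha\}$.
> 3. P sends the final string $w\in\mathbb F^{B/t}$. V checks that it satisfies the final claim.

Each final position is a linear combination of $t$ original positions. This defines the columns, their trees and the coefficients. Completeness follows from (2).

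**Efficiency.** The transcript has the stated length. The verifier does not perform the checks in Steps 2(b) and 3 directly. Given $e$, the transcript and the inverses $(\alpha-\beta)^{-1}$, the matrices of all the claims are computable by $O(\log n)$ successive matrix products. Hence the conjunction of the checks is a uniform $\mathsf{NC}$ predicate of data that the verifier holds. It is verified by one more run of Theorem 3.1, which adds $1/n$ to the soundness error.

### 4.2 Soundness

For any cost functions on at most $B$ positions,

$$\#\{z:\text{capped cost}\le K\}\le2^{3K}\prod_b\sum_a2^{-3\min\{f_b(a),L/2\}}\le2^{3K}(1+2^{-L/2})^B\le2^{3K+1}.\tag{3}$$

Say that a claim is *$R$-false* if every string that satisfies it has capped cost greater than $R$.

By (3), the first hash is w.h.p. injective on the strings of capped cost at most $K$. At most one of them matches the prover's answer. That string is fixed before Theorem 3.1 is run, and $C$ rejects it. So w.h.p. the verifier rejects or the first claim is $K$-false.

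After a fold, we use the cost functions

$$f_j^{s,\alpha}(c)=\min\{f'_j(a)+f''_{j+s}(b):a+\alpha b=c\},$$

where $f',f''$ are the cost functions of the two halves. These again satisfy Definition 4.1.

**Claim 4.4.** *Suppose the claim on a string of length $2m$ is $R$-false, where $0<R\le K$. Put $\theta=\sqrt{\delta B/(tm)}$. Except with probability $\theta+2/\log^2n$, either a check in Step 2(b) fails or the next claim is $(1-\theta)R$-false.*

*Proof.* Call $w$ *$(s,\alpha)$-cheap* if its capped cost under $f^{s,\alpha}$ is at most $(1-\theta)R$. Let $\mathcal L$ be the set of strings $z$ such that, for some $s$ and some $\alpha\ne\beta$ in $\mathbb F$, the string $\mathrm{Fold}_{s,\alpha}z$ is $(s,\alpha)$-cheap and $\mathrm{Fold}_{s,\beta}z$ is $(s,\beta)$-cheap. This set is fixed before Step 2(a). By (2) and (3),

$$|\mathcal L|\le B\cdot2^{2L}\cdot2^{6K+2}.$$

Except with probability $\mathsf{poly}(n)2^{-L}$, the hash $H$ is injective on $\mathcal L$, and $H'(\Lambda z)\ne H'(v)$ for every $z\in\mathcal L$ with $\Lambda z\ne v$. Assume this. Then at most one $z^*\in\mathcal L$ satisfies $\Lambda'(z^*)=v'$. If it exists, it is determined before Step 2(b). It also satisfies the old claim, so its capped cost exceeds $R$.

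Suppose the checks pass. Call $\alpha\in\mathcal A$ *live* if some $(s,\alpha)$-cheap string satisfies the claim that $\alpha$ would produce. Suppose two elements $\alpha,\beta$ are live, with witnesses $w_\alpha,w_\beta$. The string $z$ with these two folds lies in $\mathcal L$, and by (2),

$$\Lambda'(z)=v_{\alpha,\beta}+v_{\beta,\alpha}=v'.$$

Thus $z=z^*$. It follows that the chosen $\alpha$ can be live in only two ways: it is the unique live element, or $\mathrm{Fold}_{s,\alpha}z^*$ is cheap. The first event has probability at most $1/\log^2n$.

For the second event, the pair $(s,\alpha)$ is uniform and independent of $z^*$. Fix $s$ and a position $j$, and let $(a^*,b^*)$ be the two symbols of $z^*$ folded into $j$. At most $2^{L/2}$ pairs $(a,b)$ have $f'_j(a)+f''_{j+s}(b)\le L/2$. Each such pair other than $(a^*,b^*)$ satisfies $a+\alpha b=a^*+\alpha b^*$ with probability at most $2^{-L}$. Hence, except with probability $m2^{-L/2}$, the capped cost of the fold at every $j$ equals

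$$\min\{f'_j(a^*)+f''_{j+s}(b^*),L/2\}.$$

Divide the capped costs of the symbols of $z^*$ by $L/2$. Decrease them to numbers $x'_j,x''_j\in[0,1]$ whose total is exactly $r=2R/L\le\theta^2m$. Since $\min\{1,x+y\}\ge x+y-xy$, the capped cost of the fold is at least

$$\frac L2\Big(r-\sum_jx'_jx''_{j+s}\Big).$$

The last sum has expectation at most $r^2/(4m)$ over $s$. By Markov's inequality, it is smaller than $\theta r$ except with probability $\theta$. In that case the fold is not cheap. ∎

The values of $m$ are $B/t,2B/t,\ldots,B/2$, so the values of $\theta$ sum to at most $4\sqrt\delta$. There are $O(\log n)$ folds. Thus w.h.p. either a check fails or $w$ has capped cost greater than $K/2$.

By induction, the uncapped cost of $w_G$ is the least total cost of an opening of $G$. The columns that are not expensive contribute at most $(B/t)\delta L/8=K/4$. Every other column contributes at most $L/2$. So at least $K/(2L)=\delta B/(4t)$ columns are expensive. This proves Theorem 4.2. ∎

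## 5 Representation

We need parity constraints that remove almost all the entropy of a source, and that can be satisfied efficiently. The next lemma is a sampling form of the polarization results of [GRY20, WD21]. Appendix A proves it in this form.

**Lemma 5.1.** *For every $\varepsilon\in(0,1/4)$ there is a power of two $\ell$ such that the following holds when $k$ is a power of $\ell$. There is a family of codes, each described by $O(k)$ bits and defining a surjective linear map $P:\mathbb F_2^k\to\mathbb F_2^m$. A description can be validated, and $P$ evaluated, in time $\widetilde O(k)$.*

*Let $(X,Y)$ be a pair with $X$ a bit, given by a table of probabilities that are all at least $1/\mathsf{poly}(k)$. A polynomial-time algorithm finds w.h.p. a code that is good for $(X,Y)$, in the following sense:*

1. *$m\ge kH(X|Y)-k^{1/2+\varepsilon}$.*
2. *A randomized polynomial-time encoder maps any $(\mathbf y,r)$ to a string $\mathbf x$ with $P\mathbf x=r$. If $\mathbf y$ consists of $k$ independent copies of $Y$, and $r$ is independent and uniform, then $(\mathbf x,\mathbf y)$ is $k^{-2}$-close to $k$ independent copies of $(X,Y)$.*

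Let $n=k^2$ be large, let $p\in[1/2,n]^n$, and let $n^{-1/2}\le\gamma\le1/100$. With $d$ as in (1), define

$$\lambda=\frac{20\log n}{\gamma^2},\qquad\omega(x)=2^{-\lambda d(\gamma x)},\qquad Z(\phi)=\omega(\phi-\lfloor\phi\rfloor)+\omega(\phi-\lfloor\phi\rfloor-1).$$

Let $\Gamma=\{0,\frac1k,\ldots,2-\frac1k\}$, and put

$$\zeta=\operatorname{avg}_{\phi\in\Gamma}\log Z(\phi),\qquad A^*=\operatorname{avg}_i\ln p_i,\qquad\kappa=\lambda k^{1/2+\varepsilon}.$$

The *rounding source* $(X,Y)$ is defined as follows. Draw $Y$ uniformly from $\Gamma$. Choose $y\in\{\lfloor Y\rfloor,\lfloor Y\rfloor+1\}$ with probability $\omega(Y-y)/Z(Y)$, and let $X=y\bmod2$. The rounding error $\xi=\gamma(Y-y)$ is a function of $(X,Y)$, and

$$H(X|Y)=\lambda\,\mathbb E[d(\xi)]+\zeta.\tag{4}$$

**Construction 5.2.** Fix a code $P$. A *key* has three independent parts:

- a pairwise independent permutation, which arranges $[n]$ in $k$ ordered blocks of size $k$;
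- a uniform vector $u\in\Gamma^k$;
- a uniform vector $r\in\mathbb F_2^m$.

The same $u$ and $r$ serve all blocks. A *word* is a vector $y$ of $k$ integers in $[-1/\gamma,\,2\ln n/\gamma]$. It is *legal* if $P(y\bmod2)=r$.

A word for block $b$ assigns to the $j$-th element $i$ of the block the value $q_i=e^{\gamma(y_j-u_j)}\in[1/3,n^2]$. Put $\phi_j=(\ln p_i)/\gamma+u_j$, so that $\ln(p_i/q_i)=\gamma(\phi_j-y_j)$. The coordinate is *near* if $y_j\in\{\lfloor\phi_j\rfloor,\lfloor\phi_j\rfloor+1\}$, and *far* otherwise. Let $\mathrm{far}_b(y)$ count the far coordinates. For a real number $A$, the *charge* of the word is

$$\mathrm{ch}^A_b(y)=\lambda\sum_{i\in b}\left(\frac{p_i}{q_i}+\ln q_i-1-A\right)+k\zeta-m.$$

The first proposition says that charges, after a small shift, form a cost function that also pays for every far coordinate. It holds even for a code chosen by a cheating prover.

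**Proposition 5.3.** *For every code there are numbers $e_b\ge0$, determined by $p$ and the key, such that $\mathbb E[e_b]\le\kappa$ and*

$$\sum_{y\ \mathrm{legal}}2^{\mathrm{far}_b(y)-\mathrm{ch}_b^{A^*}(y)-e_b}\le1.$$

The second says that an honest prover finds words of small charge.

**Proposition 5.4.** *Let the code be good for the rounding source, and let $\sigma>0$. Let $\hat p$ be fixed before the key is drawn, and suppose that*

- *each $(\ln\hat p_i)/\gamma$ is a multiple of $1/k$,*
- *$|\ln(\hat p_i/p_i)|\le\gamma$ for all $i$, and*
- *$\operatorname{avg}_i(p_i/\hat p_i)\le1+\sigma$.*

*Put $A=\operatorname{avg}_i\ln\hat p_i$. From $\hat p$, the code and the key, one can compute in polynomial time legal words $y_b$ such that $|\ln(q_i/\hat p_i)|\le\gamma$ for all $i$, and for every block,*

$$\mathbb E\big[(\mathrm{ch}^A_b(y_b)-2\lambda k\sigma)_+\big]\le\kappa.$$

### 5.1 Proofs of the Propositions

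*Proof of Proposition 5.3.* For $|x|\le1$ we have $0.49\gamma^2x^2\le d(\gamma x)\le0.51\gamma^2x^2$, and $d$ is monotone on each side of zero. Hence $n^{-3}\le Z\le2$, while $\omega(x)\le n^{-9}$ for $|x|\ge1$. A coordinate of a word has at most $n$ possible values. Therefore

$$\sum_{y_j}2^{\mathbf 1[y_j\text{ far}]}\,\omega(\phi_j-y_j)\le(1+2n^{-5})Z(\phi_j).$$

Let $W=\sum_{y\text{ legal}}2^{\mathrm{far}_b(y)-\mathrm{ch}^{A^*}_b(y)}$, and fix the permutation and $u$. Each word is legal with probability $2^{-m}$ over $r$, which cancels the term $m$ in the charge. By (1),

$$\mathbb E_r[W]\le(1+2n^{-5})^k\,2^\Xi\le2^{\Xi+1},\qquad\Xi=\lambda\sum_{i\in b}(A^*-\ln p_i)+\sum_j(\log Z(\phi_j)-\zeta).$$

Set $e_b=\log\max\{1,W\}$, which gives the required inequality. Since $e_b\le|\Xi|+\log(1+W2^{-\Xi})$, Jensen's inequality gives $\mathbb E[e_b]\le\mathbb E|\Xi|+2$.

The first sum in $\Xi$ has mean zero and variance $O(k\log^2n)$. Given the permutation, the terms of the second sum are independent and have magnitude $O(\log n)$. The function $\log Z$ has period 1 and is $O(\log n)$-Lipschitz on $[0,1)$. The fractional part of $\phi_j$ is uniform on a shifted grid of spacing $1/k$. So each of these terms has mean $O(\log n/k)$ in absolute value. Altogether, $\mathbb E[e_b]=O(\lambda\sqrt k\log n)\le\kappa$. ∎

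*Proof of Proposition 5.4.* For the $j$-th element $i$ of the block, put $\hat\phi_j=(\ln\hat p_i)/\gamma+u_j$ and $Y_j=\hat\phi_j\bmod2$. For every fixed permutation, the $Y_j$ are independent and uniform on $\Gamma$.

Run the encoder on $(Y_1,\ldots,Y_k)$ and $r$ to obtain $\mathbf x$. Let $y_j$ be the member of $\{\lfloor\hat\phi_j\rfloor,\lfloor\hat\phi_j\rfloor+1\}$ with parity $x_j$. As $0.49\le\hat p_i\le2n$, this is a word, and it is legal. The errors $\xi_j=\ln(\hat p_i/q_i)$ satisfy $|\xi_j|\le\gamma$, and

$$\mathrm{ch}^A_b(y)=\lambda\sum_j\Big(\ln\hat p_i-A+d(\xi_j)+\big(p_i/\hat p_i-1\big)e^{\xi_j}\Big)+k\zeta-m.$$

The charge has magnitude $O(\lambda k\log n)$. By Lemma 5.1, at a loss of $O(\lambda)$ in the expectation, we may assume that the $\xi_j$ are independent copies of $\xi$, independent of the permutation. By (4), the mean charge is then at most

$$kH(X|Y)-m+2\lambda k\sigma\le k^{1/2+\varepsilon}+2\lambda k\sigma.$$

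Given the permutation, the summands are independent and have magnitude $O(\log n)$. Their conditional means are a fixed function of the element $i$. Hence the variance of the charge is $O(\lambda^2k\log^2n)$. The expectation in the statement is at most $k^{1/2+\varepsilon}+O(\lambda\sqrt k\log n)\le\kappa$. ∎

## 6 Full Protocol

Round $t$ up to a power of two. Let $k$ be the least power of $\ell$ with $n=k^2\ge2N$. Let $L$ be the least number of the form $2\cdot3^j$ with $L\ge k\log n$, and encode words injectively as elements of $\mathbb F$. We use Section 4 with $B=k$, and Section 5 with $\gamma=\rho/100$. Put

$$M=\rho t\ge1,\qquad T=\frac{\delta L}{64},\qquad\sigma=\frac T{10\lambda tk}=\Theta\!\left(\frac{\rho^2}{t\log^2n}\right),\qquad s_1=\left\lceil\frac{k\log n}\sigma\right\rceil.$$

For large $N$, the bound $t\le2\rho^2N^{1/4-\varepsilon}$ and the value $K=O(n/(t\log n))$ give

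$$k^{-1/2}\le\sigma\le\gamma^2,\qquad t\kappa\le N^{-\varepsilon/3}\,T,\qquad4MK\le\gamma n,\qquad12Ms_1\le n.\tag{5}$$

**Splitting.** A *split* lists at most $n/M$ elements $x\in[N]$, each with an integer $a_x\ge2$. Unlisted elements have $a_x=1$, and we require $\sum_xa_x\le n$. The *pieces* of $x$ are $x$ itself and $a_x-1$ new elements of $[n]$, allocated consecutively from $N+1$. Let $D'$ divide the mass of each $x$ equally among its pieces, and put

$$p_i=(nD'(i)+1)/2.$$

Then $p\in[1/2,n]^n$ and $p/n$ is a distribution. A sample from $p/n$ costs at most one sample from $D$.

### 6.1 Certifying the Mean Logarithm

**Lemma 6.1.** *For a claimed value $A\in[-1,\ln2n]$, there is a two-message protocol with $2s_1$ samples and $\widetilde O(s_1)$ communication and verifier time, with the following guarantees.*

- *If $A\ge A^*+6\sigma$, the verifier rejects w.h.p.*
- *If $A\le A^*+\sigma$, all $p_i\le3M$, and the prover knows $\hat p$ with $\max_i(\hat p_i/p_i-1)^2=o(\sigma)$, the verifier accepts w.h.p.*

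*Proof.* Let $\psi(x)=(\ln x+3)/x$. On $[1/3,\infty)$ this function is convex, and

$$0<\psi\le6,\qquad-9\le\psi'<0,\qquad\psi(x)-x\psi'(x)\le9,\qquad x^2\psi''(x)=O(1).$$

Also, $\mathbb E_{i\sim p/n}[\psi(p_i)]=A^*+3$.

The verifier sends samples $x_1,\ldots,x_{s_1}$ from $p/n$. It rejects if some element occurs more than $\log n$ times. The prover returns tags $g_j\in[1/3,2n]$, where the honest tags are $g_j=\hat p_{x_j}$. Consider the average of tangent lines

$$E=\operatorname{avg}_j\big[\psi(g_j)+\psi'(g_j)(p_{x_j}-g_j)\big]=E_0-\sum_ip_iW(i),$$

where

$$E_0=\operatorname{avg}_j[\psi(g_j)-g_j\psi'(g_j)]\le9,\qquad W(i)=\frac1{s_1}\sum_{j:x_j=i}|\psi'(g_j)|\le\frac{9\log n}{s_1}.$$

The verifier knows $E_0$ and $W$. It estimates $E$ from $s_1$ fresh samples, and accepts if the estimate is at least $A+3-4\sigma$. Apply Lemma 3.2 with $V_0=9$ and $\eta=\sigma$. Whenever $E$ is at distance at least $\sigma$ from this threshold, the comparison is correct except with probability $O(n\log n/(s_1\sigma)^2)=o(1)$.

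Since $s_1\sigma^2\to\infty$, w.h.p. $\operatorname{avg}_j\psi(p_{x_j})$ is within $\sigma$ of $A^*+3$. By convexity, every choice of tags then gives $E\le A^*+3+\sigma$. If $A\ge A^*+6\sigma$, this is at most $A+3-5\sigma$, which proves soundness.

In the honest case, (5) bounds the probability of a frequent element by $n4^{-\log n}$. Each tangent lies within $o(\sigma)$ of $\psi(p_{x_j})$. So w.h.p. $E\ge A^*+3-2\sigma\ge A+3-3\sigma$. ∎

### 6.2 The Protocol

We first define a circuit $C'$. Its explicit input is the split and the key, and its implicit input is $z\in\mathbb F^k$. It rejects unless every $z_b$ encodes a word. It computes the values $q_i$, and rejects unless

$$\max_iq_i\le4M\qquad\text{and}\qquad\sum_iq_i\ge(1-4\gamma)n.\tag{6}$$

It then forms $\widetilde Q(x)=\sum_{i\text{ a piece of }x}(2q_i-1)/n$, replaces negative entries by zero, normalizes to a distribution $Q$, and outputs $C(Q)$. This is a uniform circuit of polynomial size and depth $\Delta+\mathsf{polylog}(N)$.

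> **Protocol 6.2.**
>
> 1. P sends a split, a code, and a number $A\in[-1,\ln2n]$. V checks that they are well formed.
> 2. The parties run the protocol of Lemma 6.1.
> 3. V sends a random key.
> 4. The parties run the protocol of Theorem 4.2 on $C'$.
> 5. V picks $\log^3n$ independent uniform columns, and P opens them. V checks that the answers are openings and consist of legal words.
> 6. V draws $s_2=\lceil kt\log^9n/\gamma^4\rceil$ fresh samples from $p/n$. For each opened column $G$, it estimates $\sum_{b\in G}\mathrm{ch}^A_b(y_b)$. It accepts if every estimate is at most $2T$.

In Step 6, the only unknown term of a column's charge is $\lambda\sum_ip_i/q_i$, summed over the $tk$ elements of the column. The verifier uses the estimator of Lemma 3.2, with $W(i)=1/q_i\le3$ on those elements and zero elsewhere.

**Claim 6.3.** *W.h.p., every opened column of charge at most $T$ passes Step 6, and every opened column of charge at least $3T$ fails it.*

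*Proof.* The known terms have magnitude $O(\lambda tk\log n)$. Apply Lemma 3.2 with $V_0=O(tk\log n)$ and $\eta=T/\lambda=10tk\sigma$. The error probability for one column is $O(n\log n/(s_2tk\sigma^2))=O(\log^{-4}n)$. Take a union bound over the columns. ∎

### 6.3 Completeness

**The split.** From $O(n\log n)$ samples, the prover obtains an empirical distribution $\widetilde D$. By Chernoff bounds, w.h.p. $D(x)\le2\widetilde D(x)+1/n$ and $\widetilde D(x)\le2D(x)+1/n$ for all $x$. It sets $a_x=1+\lfloor n\widetilde D(x)/(2M)\rfloor$. This is a valid split, and

$$p_i\le3M,\qquad a_x/n\le D(x)+1/N.\tag{7}$$

**The estimate.** The prover draws $\lceil n\log^4n/\sigma\rceil$ samples from $p/n$, and lets $\tilde p$ be $n$ times their empirical distribution. Since $p_i\ge1/2$, Chernoff bounds give $|\tilde p_i/p_i-1|\le\sqrt\sigma/\log n$ for all $i$, w.h.p.

Moreover, $\operatorname{avg}_i(\tilde p_i/p_i)$ is the sample mean of $1/p_x\in(0,2]$, whose expectation is 1. So it equals $1\pm o(\sigma)$ w.h.p.

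The prover obtains $\hat p$ by rounding each $(\ln\tilde p_i)/\gamma$ to a multiple of $1/k$. This changes each entry by a factor $1\pm o(\sigma)$. The numbers $\eta_i=\hat p_i/p_i-1$ therefore satisfy $\max_i\eta_i^2=o(\sigma)$ and $|\operatorname{avg}_i\eta_i|=o(\sigma)$.

It sends $A=\operatorname{avg}_i\ln\hat p_i$ and a code found by Lemma 5.1, which is good w.h.p. Second-order expansions give $|A-A^*|\le\sigma$ and $\operatorname{avg}_i(p_i/\hat p_i)\le1+\sigma$. Also $|\ln(\hat p_i/p_i)|\le\gamma$, by (5). Thus Step 2 passes w.h.p., and Proposition 5.4 applies.

**The circuit.** The prover takes $z$ to consist of the words from Proposition 5.4. Then $|q_i-p_i|\le3\gamma p_i$ for every $i$, so (6) holds. By (7),

$$|\widetilde Q(x)-D(x)|\le3\gamma\big(D(x)+a_x/n\big)\le6\gamma\big(D(x)+1/N\big).$$

The middle expression sums to at most $6\gamma$. Removing negative entries does not increase any error, and after normalization the error at $x$ is at most $13\gamma(D(x)+1/N)$. Hence $C(Q)=1$, and Steps 4 and 5 pass.

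**The columns.** A uniform column contains each block with probability $t/k$. By Proposition 5.4, the expectation of $\sum_{b\in G}(\mathrm{ch}^A_b(y_b)-2\lambda k\sigma)_+$ is at most $t\kappa$. By (5) and Markov's inequality, w.h.p. this sum is at most $T/2$ for all opened columns. Each of them then has charge at most $T/2+2\lambda tk\sigma<T$. By Claim 6.3, the verifier accepts w.h.p.

### 6.4 Soundness

Fix a well-formed first message. It determines $p$, which need not satisfy (7). By Lemma 6.1, we may assume that $A<A^*+6\sigma$.

Once the key is drawn, define $f_b(y)=\mathrm{ch}^{A^*}_b(y)+e_b$ on legal words, and $f_b=\infty$ on all other field elements. By Proposition 5.3, each $f_b$ is a cost function, and $\mathrm{far}_b(y)\le f_b(y)$ for every word.

**Claim 6.4.** *The circuit $C'$ rejects every $z$ of capped cost at most $K$.*

*Proof.* Suppose that $z$ consists of words and satisfies (6). Since $\mathrm{far}_b\le k\le L/2$, the number of far coordinates in a block is at most its capped cost. So there are at most $K$ far coordinates in all. By (5) and (6), their total $q$-mass is at most $\gamma n$.

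Near coordinates satisfy $|q_i-p_i|\le2\gamma p_i$. Their $q$-mass is at least $(1-5\gamma)n$, so their $p$-mass is at least $(1-7\gamma)n$. Therefore

$$\|q-p\|_1\le2\gamma n+7\gamma n+\gamma n=10\gamma n.$$

It follows that $\|\widetilde Q-D\|_1\le20\gamma$. Removing negative entries and normalizing at most doubles this distance. Thus $\delta_{TV}(Q,D)\le20\gamma<\rho$, and $C(Q)=0$. ∎

The cost functions are fixed before Step 4, so Theorem 4.2 applies. W.h.p. either the verifier rejects, or a $\delta/4$ fraction of the columns are expensive. In the latter case, Step 5 picks an expensive column $G$ w.h.p.

For a uniform column, the expectation of $\sum_be_b$ is at most $t\kappa$. By (5), w.h.p. this sum is at most $T$ for all opened columns. Then any legal opening of $G$ has

$$\sum_{b\in G}\mathrm{ch}^A_b(y_b)=\sum_{b\in G}\big(f_b(y_b)-e_b\big)-\lambda tk(A-A^*)\ge8T-T-0.6T>3T.$$

By Claim 6.3, the verifier rejects w.h.p.

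### 6.5 Complexity

- **Samples.** The verifier draws $2s_1+s_2=\widetilde O(t\sqrt N/\rho^4)$ samples. The prover draws $\widetilde O(n/\sigma)=\widetilde O(tN/\rho^2)$.
- **Communication.** The split takes $\widetilde O(N/(\rho t))$ bits, and Step 4 stays within $\widetilde O(N/(\rho t)+\Delta)$. The code, key, tags and openings take $\widetilde O(t\sqrt N/\rho^2)$ bits. This is $\widetilde O(N/t)$ in the allowed range of $t$.
- **Time and rounds.** Outside Step 4, there are constantly many rounds, and the verifier's work is quasi-linear in its samples and messages. This includes computing $\zeta$ and checking the opened words. Every algorithm run by the prover takes polynomial time.

This completes the proof of Theorem 1.1. ∎

## 7 A Conditional Lower Bound

As in [KR15], we hide the seed of a generator behind noise that the verifier cannot detect. Here the noise can be made mean-preserving, which allows a much higher noise rate.

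**Assumption 7.1.** For every constant $c\in(0,1)$ there is a generator $G:\{\pm1\}^g\to\{\pm1\}^m$, with $g=\lceil m^c\rceil$, computable in uniform $\mathsf{NC}$. For every constant $\eta>0$, randomized algorithms running in time $2^{g^{1-\eta}}$ distinguish its output from uniform with advantage $o(1)$.

*Proof of Theorem 1.3.* Choose $c$ with $b<c<3/2-a$. Let $N=4m$ and $s=N^a$. Divide the domain into $2m$ pairs. For $x\in[-2,2]^{2m}$, let $D_x$ give the two elements of pair $i$ the masses $(1\pm x_i/2)/N$.

For $v\in\{\pm1\}^m$, let $\mathrm{seed}(v)$ list the products of $g$ disjoint segments of $v$, each of length $\lfloor m/g\rfloor$. Call $x=(v,G(\mathrm{seed}(v)))$ *valid*. The circuit $C$ accepts $Q$ if some valid $x$ has $\|Q-D_x\|_\infty\le2\rho/N$. It finds the only candidate by rounding, so it is in uniform $\mathsf{NC}$. For valid $x$, the distribution $D_x$ meets the completeness condition.

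Let $\theta=(g/m)\log^2m$. Obtain $v'$ from $v$ by perturbing each coordinate independently with probability $\theta$. A perturbed coordinate becomes $2v_i$ with probability $3/4$, and $-2v_i$ otherwise. Given $v$, the coordinates of $e=v'-v$ are independent and bounded, with mean zero and variance $3\theta$.

Fix a valid $x=(v,r)$. Compare $s$ samples from $D_x$ with $s$ samples from $D_{(v',r)}$ for a random $v'$. If $e'$ is an independent copy of $e$, the $\chi^2$-divergence of the latter from the former satisfies

$$1+\chi^2=\mathbb E\Big(1+\tfrac2{3N}\langle e,e'\rangle\Big)^s\le\prod_i\mathbb E\exp\Big(\tfrac{2s}{3N}e_ie'_i\Big)\le\exp\big(O(s^2\theta^2/N)\big)=1+o(1).$$

So the honest strategy for $D_x$ is accepted on $D_{(v',r)}$ with probability at least $2/3-o(1)$, on average over $v'$.

Now let $v$ be uniform. Given $v'$, the seed bits are independent. The bit of a segment with $j$ perturbed coordinates has bias $2^{-j}$, whose expectation is $(1-\theta/2)^{\lfloor m/g\rfloor}=m^{-\omega(1)}$. Thus the seed is $o(1)$-close to uniform and independent of $v'$.

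Given a challenge $r\in\{\pm1\}^m$, a distinguisher draws $v'$ by itself. It computes the maximum acceptance probability of the verifier on $D_{(v',r)}$, and outputs 1 with that probability. Enumerating coins, samples and transcripts takes time $2^{\widetilde O(N^b)}\le2^{g^{1-\eta}}$, for some constant $\eta>0$.

If $r$ is pseudorandom, it outputs 1 with probability at least $2/3-o(1)$. A uniform $r$ differs w.h.p. from every output of $G$ in at least $m/3$ places. Then $D_{(v',r)}$ is $1/12$-far from every valid $D_x$, and it meets the soundness condition. So the distinguisher outputs 1 with probability at most $1/3+o(1)$. This contradicts Assumption 7.1. ∎

## 8 Datasets of Distinct Records

*Proof of Theorem 1.4.* Let $B\in[N,2N)$ and $t\in[\sqrt N,2\sqrt N)$ be powers of two. The honest prover learns $S$ by collecting coupons. The verifier sends an $O(\log N)$-wise independent hash from records to $B$ buckets. W.h.p. each bucket receives at most $\log N$ records of $S$.

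Take $L=\mathsf{polylog}(N)$ with $L\ge\log^3N$, large enough to encode any set of at most $\log N$ records as a field element. Encode the empty set by zero. Let $z^S$ be the true contents of the buckets.

The parties run Theorem 4.2 with $n=N$. The circuit checks that each symbol encodes records belonging to its bucket, that there are $N$ records in all, and that $C$ accepts them.

For the analysis, let $f_b(z^S_b)=1/B$, and let $f_b=2L$ elsewhere. These are cost functions. A string of capped cost at most $K$ differs from $z^S$ in at most $\delta B/t$ buckets, so it contains at most $\sqrt N$ new records. In the soundness case, Theorem 4.2 therefore yields w.h.p. either rejection or $\delta B/(4t)$ expensive columns. The true contents of a column cost $t/B<\delta L/8$, so every expensive column has a false value $w_G$.

**Walks.** The *label* of a node in a column's tree is a pair: the number of records below it, and the sum $\sum_bc_bz_b$ over the buckets below it. The prover announces the counts at all roots, and these must total $N$. The sums at the roots are the values $w_G$. Every claimed count must be a nonnegative integer, and a zero count must come with a zero sum.

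In one walk, the verifier draws a secret record $x$ and names its column. At each node, the prover gives labels for the two children, which must add up to the label of the node. The verifier then names the child that contains the bucket of $x$. At the leaf, the prover gives a set of records that matches the label. The verifier checks that $x$ belongs to this set. An honest prover always passes.

**Analysis.** Fix a deterministic prover. Its answers depend only on the path named so far. Call a record of $S$ *caught* if its walk ends in rejection. For a node $v$ whose label has passed the checks, let $n_v$ be its claimed count and $m_v$ its true count. We claim:

1. At least $m_v-n_v$ records below $v$ are caught.
2. If no record below $v$ is caught and $m_v=n_v$, then the claimed sum at $v$ is true.

If $m_v=0$, both statements follow from the rules on counts. If $m_v>0$ and the answer at $v$ fails a check, all records below $v$ are caught. At any other leaf, the given set has $n_v$ members and contains every uncaught record, which proves both statements. At any other internal node, the first statement follows by adding over the children. For the second, both children have claimed count at least their true count. Equality must then hold at both, and induction applies.

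Thus every expensive column either contains a caught record or has $n_v>m_v$ at its root. The claimed and true counts both total $N$. So the number of roots of the second kind is at most

$$\sum_v(n_v-m_v)_+=\sum_v(m_v-n_v)_+,$$

which is at most the number of caught records. Hence at least $\delta B/(8t)$ records are caught, and one walk rejects with probability at least $\delta/(8t)$.

Running $t\log^3N$ independent walks in sequence gives error $o(1)$. Each walk costs one sample and $\mathsf{polylog}(N)$ communication and time. ∎

## References

- [AM12] P. Azar and S. Micali. Rational proofs. STOC 2012.
- [Arı09] E. Arıkan. Channel polarization. *IEEE Trans. Inf. Theory*, 2009.
- [BBCS26] A. Biswas, M. Bun, C. Canonne and S. Sivakumar. Interactive proofs for distribution testing with conditional oracles. ITCS 2026.
- [CG18] A. Chiesa and T. Gur. Proofs of proximity for distribution testing. ITCS 2018.
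- [DDTZ26] E. Du, C. Dwork, P. Tankala and L. Zhang. Differentially private verification of distribution properties. arXiv:2604.10819.
- [DK16] I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.
- [GKR15] S. Goldwasser, Y. Kalai and G. Rothblum. Delegating computation: interactive proofs for muggles. STOC 2008; *J. ACM*, 2015.
- [GR22] G. Goldberg and G. Rothblum. Sample-based proofs of proximity. ITCS 2022.
- [GRY20] V. Guruswami, A. Riazanov and M. Ye. Arıkan meets Shannon: polar codes with near-optimal convergence to channel capacity. STOC 2020.
- [Her24] T. Herman. Public coin interactive proofs for label-invariant distribution properties. RANDOM 2024.
- [HIK+24] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. FOCS 2024.
- [HR22] T. Herman and G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. STOC 2022.
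- [HR23] T. Herman and G. Rothblum. Doubly-efficient interactive proofs for distribution properties. FOCS 2023.
- [HR24] T. Herman and G. Rothblum. Interactive proofs for general distribution properties. FOCS 2024; ECCC TR24-094.
- [HR25a] T. Herman and G. Rothblum. How to verify any (reasonable) distribution property: computationally sound argument systems for distributions. ICLR 2025.
- [HR25b] T. Herman and G. Rothblum. Proving natural distribution properties is harder than testing them. FOCS 2025.
- [IS68] F. Itakura and S. Saito. Analysis synthesis telephony based on the maximum likelihood method. Int. Congress on Acoustics, 1968.
- [KORW08] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.
- [KR15] Y. Kalai and R. Rothblum. Arguments of proximity. CRYPTO 2015.
- [KU10] S. Korada and R. Urbanke. Polar codes are optimal for lossy source coding. *IEEE Trans. Inf. Theory*, 2010.
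- [RR20] G. Rothblum and R. Rothblum. Batch verification and proofs of proximity with polylog overhead. TCC 2020; ECCC TR20-157, revised 2026.
- [RVW13] G. Rothblum, S. Vadhan and A. Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. STOC 2013.
- [WD21] H.-P. Wang and I. Duursma. Polar codes' simplicity, random codes' durability. *IEEE Trans. Inf. Theory*, 2021.
- [ZF92] R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory*, 1992.

## A Proof of Lemma 5.1

The proof follows the random-kernel method of [GRY20, WD21] and the encoder of [KU10].

A *source* is a pair $(X,Y)$ with $X$ a bit, and its entropy is $H=H(X|Y)$. Take $\ell$ independent copies $(\mathbf X,\mathbf Y)$ and an invertible matrix $G\in\mathbb F_2^{\ell\times\ell}$, and put $U=G\mathbf X$. The $j$-th *child* is the source $(U_j,(U_{<j},\mathbf Y))$, with entropy $H_j$. By the chain rule, $\sum_jH_j=\ell H$. Put $\alpha=\varepsilon/14$ and $g(H)=\min\{H,1-H\}^\alpha$.

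**Claim A.1.** *If $\ell$ is large enough in terms of $\alpha$, then for every source, and for uniform $G$ and $j$,*

$$\mathbb E[g(H_j)]\le\ell^{-1/2+4\alpha}g(H).$$

*Proof.* Let $G_a$ consist of the first $a$ rows of $G$. A fixed nonzero vector lies in the kernel of $G_a$ with probability at most $2^{-a}$, and in its row space with probability at most $2^{a-\ell}$. Put $\eta=\min\{H,1-H\}$. Asymptotics in this proof are in $\ell$, uniformly over sources.

*Case 1: $\eta\ge\ell^{-2}$.* The variable $-\log\Pr[\mathbf X|\mathbf Y]$ is a sum of $\ell$ independent nonnegative terms $I$ with $\mathbb E[2^I]\le2$. Let $R=\ell^{1/2+\alpha}$. By Bernstein's inequality, the sum is within $R$ of $\ell H$, except with probability $\ell^{-\omega(1)}$.

For $a\ge\ell H+2R$, the value $G_a\mathbf X$ identifies $\mathbf X$ among the at most $2^{\ell H+R}$ likely strings, except with probability $\ell^{-\omega(1)}$. Fano's inequality gives $\mathbb E\sum_{j>a}H_j=\ell^{-\omega(1)}$.

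For $a\le\ell H-2R$, the leftover hash lemma shows that $G_a\mathbf X$ is $\ell^{-\omega(1)}$-close to uniform given $(G,\mathbf Y)$. Hence $\mathbb E\sum_{j\le a}(1-H_j)=\ell^{-\omega(1)}$.

Only $4R+O(1)$ indices remain. By Jensen's inequality, $\mathbb E[g(H_j)]\le\ell^{-1/2+2\alpha}$. This suffices, because $g(H)\ge\ell^{-2\alpha}$.

*Case 2: $\eta<\ell^{-2}$.* Put $w=\lceil8/\alpha\rceil$ and $a=\lceil(2w+2)\log\ell\rceil$. We show that with probability at least $1-1/\ell$, all but $a$ children have $\min\{H_j,1-H_j\}\le\eta^{w/4}$.

Suppose $H=\eta$. With probability at least $1-1/\ell$, the kernel of $G_a$ has no nonzero vector of weight at most $2w$. The best guess for a bit of $\mathbf X$ given $\mathbf Y$ errs with probability at most $\eta$. More than $w$ guesses err with probability at most $(\ell\eta)^w\le\eta^{w/2}$, and otherwise $G_a\mathbf X$ corrects the errors. Fano's inequality gives $\sum_{j>a}H_j\le\eta^{w/4}$.

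Suppose $H=1-\eta$. Let $b(Y)=\mathbb E[(-1)^X|Y]$, so that $\mathbb E[b^2]\le2\eta$ by Pinsker's inequality. With probability at least $1-1/\ell$, the row space of $G_{\ell-a}$ has no nonzero vector of weight at most $2w$. Entropy deficiency is at most twice the $\chi^2$-divergence from uniform. By Parseval's identity, summing over the nonzero vectors $v$ of the row space,

$$\sum_{j\le\ell-a}(1-H_j)\le2\sum_v(\mathbb E[b^2])^{|v|}\le2\sum_{i>2w}(2\ell\eta)^i\le\eta^{w/4}.$$

In both situations, the chain rule gives $g(H_j)\le(\ell\eta)^\alpha$ for all $G$ and $j$. Therefore

$$\mathbb E[g(H_j)]\le\frac{a+1}\ell(\ell\eta)^\alpha+\eta^2\le\ell^{-1/2}\eta^\alpha.\qquad∎$$

**The codes.** Place an invertible matrix at every internal node of the complete $\ell$-ary tree with $k$ leaves. This defines an invertible transform of $\mathbb F_2^k$, as follows. Divide the input into groups of $\ell$ bits, and apply the root matrix to each group. For $j=1,\ldots,\ell$ in order, collect the $j$-th outputs of all groups and transform them recursively by the $j$-th subtree.

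A code consists of these matrices and a set $F\subseteq[k]$. The map $P$ outputs the coordinates in $F$ of the transform. The description length, the surjectivity of $P$ and the time bounds are immediate.

Apply the transform to $k$ independent copies of the source, and call the output $U$. Knowing the outputs of the first $j-1$ subtrees is equivalent to knowing the first $j-1$ outputs of every group. The $j$-th subtree thus receives independent copies of the $j$-th child. By induction, $h_i=H(U_i|U_{<i},\mathbf Y)$ is the entropy of the source at leaf $i$. The same recursion computes $\Pr[U_i=1|U_{<i},\mathbf Y]$ in polynomial time, enumerating $2^\ell$ values in each group.

**Finding a good code.** Choose the matrices independently and uniformly. Iterating Claim A.1 gives $\mathbb E\sum_ig(h_i)\le k^{1/2+4\alpha}$. So w.h.p. at most $k^{1/2+13\alpha}$ indices have $h_i\in[k^{-8},1-k^{-8}]$. Since $\sum_ih_i=kH$, at least $kH-k^{1/2+\varepsilon}$ indices have $h_i>1-k^{-8}$.

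Let $\beta_i=\mathbb E\big|2\Pr[U_i=1|U_{<i},\mathbf Y]-1\big|$. By Pinsker's inequality, those indices have $\beta_i\le2k^{-4}$. Estimate every $\beta_i$ to within $k^{-3}/4$ by sampling, and let $F$ contain the indices whose estimate is at most $k^{-3}/2$. W.h.p. $|F|\ge kH-k^{1/2+\varepsilon}$, and $\beta_i\le k^{-3}$ for all $i\in F$.

**The encoder.** Generate $U_1,\ldots,U_k$ in order. For $i\in F$, copy the corresponding bit of $r$. For $i\notin F$, sample from the conditional distribution of $U_i$. Invert the transform to obtain $\mathbf x$, which satisfies $P\mathbf x=r$. Couple this process with the true one, bit by bit. For uniform $r$, they disagree with probability at most $\sum_{i\in F}\beta_i\le k^{-2}$. ∎
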